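\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{eg}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}

\title{Complete Continuous Local Search:\\ Second-Order Stationary Points of Clause-Wise Objectives\\ Decide Exactly the Bounded-Width Constraint Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous local search solvers such as \texttt{FourierSAT} replace each constraint by a smooth penalty and descend on the sum. They are incomplete: a run that stops at a high value says nothing about the formula. We determine for which finite constraint languages a different choice of penalties removes this defect.

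For every language of bounded width, which includes 2-SAT and Horn-SAT with bounded clause length, we give an explicit objective with a \emph{constant} number of real coordinates per variable and per clause. The penalties depend only on the language and on a bound $N$ on the total clause weight. The objective exceeds $1/4$ everywhere if the formula is unsatisfiable, and is at most $1/8$ at every second-order stationary point if the formula is satisfiable. Gradient descent with a small enough step therefore converges, from almost every start, to a point that decides the formula, and a trust-region method decides it in polynomially many iterations. Conversely, without bounded width, no clause-wise $C^2$ objective of any dimension that attains its minimum decides all weighted formulas through its values at second-order stationary points. This excludes \texttt{XOR} constraints. In the same sense, first-order stationary points decide exactly the languages decided by the basic linear program, while local minima decide every language, even NP-complete ones.
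\end{abstract}

\section{Introduction}
A constraint satisfaction problem (CSP) asks for values from a finite domain that meet a list of constraints, and Boolean satisfiability (SAT) is the case of two values. A complete solver answers correctly on every input. An incomplete solver may find a solution, but it may also give up, and local search is the standard example.

Kyrillidis, Shrivastava, Vardi and Zhang \cite{fouriersat} proposed a uniform way to search continuously. Their solver \texttt{FourierSAT} represents each clause by its multilinear Fourier expansion and minimizes the sum over a cube. Later work changed the weights, the domain and the optimizer \cite{gradsat,outofbox,cg}. The original paper closes with three directions: making the solver complete, escaping local minima and saddle points, and finding better objective functions. Together they suggest one question. \emph{For which types of constraints is there a clause-wise objective on which descent cannot get stuck, so that getting stuck proves unsatisfiability?}

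The multilinear objective fails this test on very simple formulas (Example~\ref{eg:fourier}). Karalias, Peltonen, Kostin and Jegelka \cite{karalias} recently gave sufficient conditions under which it leads to a solution, and obstructions caused by symmetry. Their conditions depend on the formula and on the starting point.

More is known when each variable carries a vector. The basic semidefinite program (SDP) decides exactly the languages of bounded width, that is, those solvable by local consistency checking \cite{bk16,tz,bgs}. An SDP can be turned into a smooth objective by factorization \cite{bm}, as has been done for MAX-2-SAT and other CSPs \cite{wk,yau}. However, the general guarantees for exact solution need vectors whose dimension grows with the instance \cite{bvb}, and for Max-Cut spurious local minima persist up to dimension $n/2$ \cite{osv}. Constant dimension gives approximation guarantees \cite{mei}. The exact guarantees in constant dimension on arbitrary constraint graphs that we know of concern synchronization, whose Boolean case is a consistent system of equations $x=\pm y$ \cite{markdahl,mb}.

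\smallskip
\noindent\textbf{Contributions.}
We answer the question for every finite constraint language on a finite domain. We allow any objective that is a weighted sum of $C^2$ penalties, one per clause, and attains its minimum. The penalty of a clause may depend on its relation and on a bound on the total weight of the formula. We ask that the value at any stationary point reveal whether the formula is satisfiable. Table~\ref{tab} gives the answer, which is stated precisely in Theorem~\ref{thm:main}.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Kind of point & Languages decided & Boolean examples\\
\midrule
First-order stationary & those decided by the basic LP & Horn-3-SAT, but not 2-SAT\\
Second-order stationary & those of bounded width & 2-SAT, but not 3-\texttt{XOR}\\
Local minimum & all & 3-SAT\\
\bottomrule
\end{tabular}
\caption{The power of clause-wise objectives. The positive results use constant dimension per variable and clause. The negative results hold in every dimension and need no complexity assumption.}
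\label{tab}
\end{table}

The main result is the positive half of the middle row (Theorem~\ref{thm:red}). Each value of a variable, and each satisfying tuple of a clause, carries one positive mass and one vector in $\R^3$. This suffices to detect a single unavoidable violated clause among any number of satisfied ones, although the objective does not solve the SDP. Gradient descent with a small step almost surely converges to a point that decides the formula (Proposition~\ref{prop:gd}), and a trust-region method needs polynomially many iterations (Theorem~\ref{thm:alg}). Neither uses restarts.

Two ideas in the proof come from earlier work. Testing the Hessian in directions aligned with a true solution is standard in synchronization \cite{markdahl,mb}. Extracting a weak Prague instance from vectors, after discarding a range of scales, is due to Barto and Kozik \cite{bk16}. The new ingredient is a short-range repulsion that replaces the orthogonality constraints of the SDP and works at exponentially different scales at once.

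Bounded-width CSPs are already known to be in P, so our results concern the power of continuous search and give no new tractable class. The negative results rule out guarantees that hold at all stationary points. They do not say how often a random start fails.

\section{Notations and Preliminaries}
\subsection{Formulas and Clauses}
A \emph{language} $\Gamma$ is a finite set of relations on a finite set $D$, of arities between $1$ and $r$. A \emph{clause} $c$ applies a relation $R_c\in\Gamma$ to distinct variables. We take $\Gamma$ to be closed under identifying arguments, so distinctness is no restriction. A \emph{formula} $f$ is a list of clauses with real weights $w_c\ge1$, and its \emph{size} is $\sum_c w_c$. Every variable occurs in some clause.

Variables and clauses are both called \emph{nodes}. Put $D_v=D$ for a variable and $D_c=R_c$ for a clause. An \emph{atom} is a pair $(x,a)$ with $x$ a node and $a\in D_x$. If $v$ occurs in $c$, written $v\in c$, then $\pi_{cv}:D_c\to D_v$ is the coordinate projection. For numbers or vectors $y_{x,a}$ indexed by atoms, let $y_x(S)=\sum_{a\in S}y_{x,a}$. The \emph{residuals} of $y$ are
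\[
\operatorname{res}_{c,v,b}(y)=y_{v,b}-y_c\big(\pi_{cv}^{-1}(b)\big)\qquad(v\in c,\ b\in D).
\]

\begin{definition}[Fractional and vector solutions]
A \emph{fractional solution} of $f$ consists of numbers $p_{x,a}\ge0$ with zero residuals and $p_x(D_x)=1$ for all $x$. A \emph{vector solution} consists of vectors $\lambda_{x,a}$ in a Euclidean space with zero residuals, such that the vectors at each node are pairwise orthogonal and sum to a unit vector $\lambda_0$ common to all nodes.
\end{definition}

The squared lengths of a vector solution form a fractional solution. We say that \emph{the basic LP decides} $\Gamma$ if every formula with a fractional solution is satisfiable. This happens exactly when $\Gamma$ has symmetric polymorphisms of all arities \cite{kun}.

\subsection{Bounded Width}
A language has \emph{bounded width} if enforcing consistency on sets of variables of some fixed size refutes all of its unsatisfiable formulas. Over two values, these are the Horn, dual Horn and 2-\texttt{CNF}-definable languages, and the trivial ones in which one constant assignment satisfies every nonempty relation \cite{schaefer,bk16}. A language is a \emph{core} if every map $D\to D$ preserving its relations is a bijection. Every language retracts onto a core, with no change in width or in the satisfiability of any formula \cite[Section 3.2]{bk16}.

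\begin{definition}[Prague system]\label{def:prague}
Let $P_x\subseteq D_x$ be nonempty sets with $\pi_{cv}(P_c)=P_v$ whenever $v\in c$. Form the digraph on the pairs $(x,S)$ with $S\subseteq P_x$ that has, for each $v\in c$, the arcs
\[
(c,S)\to\big(v,\pi_{cv}(S)\big),\qquad (v,S)\to\big(c,\pi_{cv}^{-1}(S)\cap P_c\big).
\]
An arc is \emph{reversible} if its reverse is an arc. The sets $P_x$ are a \emph{Prague system} if every arc inside a strong component is reversible, and no strong component contains $(x,S)$ and $(x,S')$ with $S\ne S'$.
\end{definition}

We use two published facts. The Appendix explains how the first is read off from its source.

\begin{fact}[Barto and Kozik \cite{bk14,bk16}]\label{fact:bk}
If $\Gamma$ is a core of bounded width, then every formula with a Prague system is satisfiable.
\end{fact}

\begin{fact}[Thapper and \v{Z}ivn\'y \cite{tz}]\label{fact:tz}
If $\Gamma$ does not have bounded width, then every fixed level of the Lasserre hierarchy is feasible for some unsatisfiable formula. In particular, some unsatisfiable formula has a vector solution.
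\end{fact}

\subsection{Clause-Wise Objectives}
A \emph{state space} is a finite-dimensional smooth manifold, possibly with corners. Euclidean spaces, cubes, simplices and spheres are examples.

\begin{definition}[Relaxation]
A \emph{relaxation} of $\Gamma$ consists of state spaces $\cM_0$, $\cM$ and $\cM_R$ for $R\in\Gamma$, and a $C^2$ penalty $\varphi_R:\cM_0\times\cM_R\times\cM^{\mathrm{arity}(R)}\to\R$ for each $R$. A point $z$ consists of a global state $z_0\in\cM_0$, a state $z_c\in\cM_{R_c}$ for each clause, and a state $z_v\in\cM$ for each variable. The \emph{objective} of $f$ is
\[
F_f(z)=\sum_c w_c\,\varphi_{R_c}\big(z_0,z_c,(z_v)_{v\in c}\big).
\]
\end{definition}

\texttt{FourierSAT} has $\cM=[-1,1]$, with $\cM_0$ and $\cM_R$ single points. Clause states can also hold the auxiliary variables of an encoding.

Around any point we may take coordinates in $\R^i\times[0,\infty)^j$ with the point at the origin. Call the first $i$ coordinates \emph{free}. The point is \emph{first-order stationary} if the partial derivatives vanish in the free coordinates and are nonnegative in the others. It is \emph{second-order stationary} if, in addition, the Hessian in the free coordinates is positive semidefinite. Every local minimum has both properties.

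\begin{definition}[Deciding a language]\label{def:decide}
Points of a given kind \emph{decide} $\Gamma$ if for every $N$ there are a relaxation and a threshold $\theta$ with the following property. For every formula $f$ of size at most $N$, the objective $F_f$ attains its minimum, and every point $z$ of that kind satisfies
\[
F_f(z)\le\theta\iff f\text{ is satisfiable}.
\]
They do so \emph{in constant dimension} if the dimensions of the state spaces are bounded independently of $N$.
\end{definition}

\begin{theorem}[Classification]\label{thm:main}
Let $\Gamma$ be a language.
\begin{enumerate}
\item First-order stationary points decide $\Gamma$ if and only if the basic LP does.
\item Second-order stationary points decide $\Gamma$ if and only if $\Gamma$ has bounded width.
\item Local minima always decide $\Gamma$.
\end{enumerate}
Whenever points of one of these kinds decide $\Gamma$, they do so in constant dimension.
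\end{theorem}

\section{A Complete Reduction from CSP to Continuous Optimization}\label{sec:red}
This section proves the positive half of Theorem~\ref{thm:main}(2). We first note that the multilinear objective will not do.

\begin{eg}\label{eg:fourier}
Take the clause $(v)$ and two copies each of $(\neg v\vee v')$ and $(v\vee\neg v')$. This formula is satisfiable, Horn and 2-\texttt{CNF}. Let $p,p'$ be the probabilities that $v,v'$ are true. Up to an increasing affine map, the \texttt{FourierSAT} objective is $1-p+2p(1-p')+2p'(1-p)$. Its gradient at the origin is $(1,2)$, so a falsifying assignment is a strict local minimum.
\end{eg}

\subsection{The Minimization Problem}
Let $\Gamma$ have bounded width, and replace it by its core. Let $q\ge2$ bound $|D|$ and all $|R|$. For a positive integer $N$ put
\[
\kappa=\kappa_0N^{-3},\qquad J=(r+1)qN+2,\qquad \delta=\kappa^{6J},\qquad \gamma=\frac{\ln2}{\ln(1/\delta)},\qquad K=3^q+4.
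\]
Thus $\delta^\gamma=1/2$, and a formula of size at most $N$ has at most $J-2$ atoms. Constants in $O(\cdot)$ depend only on $\Gamma$. The constant $\kappa_0>0$ is chosen last, small enough in terms of $\Gamma$. We will use that $\gamma\le1/4$ and
\begin{equation}\label{eq:small}
\frac{\kappa N\ln(1/\kappa)}{\gamma}=O\big(\kappa N^2\ln^2(1/\kappa)\big)\longrightarrow0\quad\text{as }\kappa_0\to0,\text{ uniformly in }N.
\end{equation}

Let $f$ have size at most $N$. Each atom carries a \emph{mass} $p_{x,a}\in(0,\infty)$ and a \emph{position} $u_{x,a}\in\R^3$. The nodes have weights $W_c=w_c$ and $W_v=\sum_{c\ni v}w_c$, so $W_x\ge1$ and $\sum_xW_x\le(r+1)N$. For a nonzero $\sigma\in\{0,\pm1\}^{D_x}$ let
\[
p_{x,\sigma}=\sum_a|\sigma_a|\,p_{x,a},\qquad u_{x,\sigma}=\sum_a\sigma_au_{x,a}.
\]
The repulsion is the function
\[
h(p,u)=p^\gamma\Big(1+\frac{\|u\|^2}{\kappa^4p}\Big)^{-1/4}.
\]
Our objective is $F=Q+U+T+B$, where
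\begin{align*}
Q&=\sum_xW_x\big(1-p_x(D_x)\big)^2+\delta^{-2}\sum_{c}w_c\sum_{v\in c}\sum_{b\in D}\Big(\operatorname{res}_{c,v,b}(p)^2+\|\operatorname{res}_{c,v,b}(u)\|^2\Big),\\
U&=\kappa\sum_xW_x\sum_a\frac{\|u_{x,a}\|^2}{p_{x,a}},\\
T&=\sum_xW_x\sum_{\sigma\ne0}h(p_{x,\sigma},u_{x,\sigma}),\\
B&=K\kappa\sum_xW_x\sum_a(p_{x,a}-\ln p_{x,a}).
\end{align*}
The term $Q$ makes neighbouring nodes agree, and $U$ keeps light atoms near the origin. The term $T$ pushes the positions of different subsets of $D_x$ apart. The term $B$ is a barrier. All four are nonnegative, and we write $E=Q+U+T$.

By the definition of $W_v$, the terms at a variable can be shared among its clauses. So $F$ is the objective of a relaxation with $4|D_x|$ coordinates at node $x$ and no global state. It is real analytic, and $B$ and $U$ make its sublevel sets compact.

\begin{theorem}[Reduction]\label{thm:red}
Let $\Gamma$ have bounded width, and let $f$ have size at most $N$.
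\begin{enumerate}
\item If $f$ is unsatisfiable, then $F>1/4$ everywhere.
\item If $f$ is satisfiable, then $F\le1/8$ at every point where $\nabla F=0$ and $\nabla^2F\succeq0$.
\end{enumerate}
\end{theorem}

In particular, a local minimum of value above $1/8$ proves that $f$ is unsatisfiable. Since $F\ge E$, part 1 follows from the next lemma.

\begin{lemma}\label{lem:sound}
If $E\le1/4$ at some point, then $f$ is satisfiable.
\end{lemma}

\begin{proof}
Every summand of $E$ is at most $1/4$, and every weight is at least $1$. Hence
\begin{equation}\label{eq:basic}
p_x(D_x)\ge\tfrac12,\qquad|\operatorname{res}(p)|\le\delta,\qquad\|\operatorname{res}(u)\|\le\delta,\qquad\|u_{x,a}\|^2\le p_{x,a}/\kappa .
\end{equation}
If $p\ge\delta$, then $p^\gamma\ge1/2$, and $h(p,u)\le1/4$ forces $\|u\|^2\ge15\kappa^4p$. Therefore
\begin{equation}\label{eq:apart}
p_{x,\sigma}\ge\delta\ \Longrightarrow\ \|u_{x,\sigma}\|\ge\kappa^2\sqrt{p_{x,\sigma}}.
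\end{equation}

There are at most $J-2$ atoms, so one of the intervals $(\kappa^{6(j+1)},\kappa^{6j}]$ with $1\le j\le J-1$ contains no mass. Put $\tau=\kappa^{6j}$, and note that $\delta\le\kappa^6\tau$. Call an atom \emph{heavy} if its mass exceeds $\tau$, and let $P_x$ be the set of heavy atoms at $x$. Every other atom has $p_{x,a}\le\kappa^6\tau$ and $\|u_{x,a}\|\le\kappa^{5/2}\sqrt\tau$. We show that the sets $P_x$ are a Prague system, so that Fact~\ref{fact:bk} applies.

They are nonempty because $p_x(D_x)\ge1/2$. Fix $v\in c$, write $\pi=\pi_{cv}$, and let $S\subseteq D$. Summing the residuals over $S$ and dropping the atoms that are not heavy gives
\begin{align}
\big|p_v(S\cap P_v)-p_c(\pi^{-1}(S)\cap P_c)\big|&\le\varepsilon_1:=3q\kappa^6\tau,\label{eq:e1}\\
\big\|u_v(S\cap P_v)-u_c(\pi^{-1}(S)\cap P_c)\big\|&\le\varepsilon_2:=3q\kappa^{5/2}\sqrt\tau.\label{eq:e2}
\end{align}
Let $M=2^q(r+1)N$. For small $\kappa_0$ we have $M\varepsilon_1<\tau$ and $M\varepsilon_2<\kappa^2\sqrt\tau$. Applying \eqref{eq:e1} to singletons shows that $\pi(P_c)=P_v$.

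The digraph of Definition~\ref{def:prague} has at most $M$ vertices. Give $(x,S)$ the mass $p_x(S)$ and the position $u_x(S)$. Every arc leaving a variable is reversible. By \eqref{eq:e1} and \eqref{eq:e2}, a reversible arc changes the mass by at most $\varepsilon_1$ and the position by at most $\varepsilon_2$. If $(c,S)\to(v,\pi(S))$ is not reversible, then $\pi^{-1}(\pi(S))\cap P_c$ contains $S$ and a further heavy atom. The mass then grows by at least $\tau-\varepsilon_1$.

An arc inside a strong component lies on a cycle of length at most $M$, around which the changes of mass sum to zero. Since $M\varepsilon_1<\tau$, the arc is reversible.

Finally, suppose that $(x,S)$ and $(x,S')$ lie in one strong component and $S\ne S'$. They are joined by at most $M$ reversible arcs, so $\|u_x(S)-u_x(S')\|\le M\varepsilon_2<\kappa^2\sqrt\tau$. But $\sigma=\mathbf 1_S-\mathbf 1_{S'}$ has $p_{x,\sigma}>\tau\ge\delta$, contradicting \eqref{eq:apart}.
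\end{proof}

\subsection{Local Landscape of the Objective}
Suppose now that $f$ has a solution. It selects one atom at each node. Let $s_{x,a}\in\{0,1\}$ indicate the selected atoms, so that $s$ has zero residuals. With $e_1,e_2,e_3$ the standard basis of $\R^3$, define four directions at the point $(p,u)$:
\[
\xi_0=\Big(s-p,\ -\frac{1+\gamma}{2}\,u\Big),\qquad \xi_i=\big(0,\ (s_{x,a}e_i)_{x,a}\big)\quad(i=1,2,3).
\]
For a smooth function $G$ put
\[
\cL G=\nabla G\cdot\xi_0+\frac12\sum_{i=1}^3\nabla^2G[\xi_i,\xi_i].
\]
At a second-order stationary point of $F$ we have $\cL F\ge0$.

One can read $\cL$ as the generator of a random motion. The current state fades, mass flows to the selected atoms, and one common Brownian motion is added to their positions. This noise is invisible to $Q$. It also separates any two subsets that the solution distinguishes, because Brownian motion in $\R^3$ tends to leave the origin. The next lemma makes this quantitative. Let
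\[
Z=\sum_xW_x\sum_a\frac{s_{x,a}}{p_{x,a}},\qquad \Pi=\sum_xW_x\,p_x(D_x).
\]

\begin{lemma}\label{lem:key}
There is a constant $C_1$, depending only on $\Gamma$, such that at every point
\[
\cL F\le-\frac\gamma2E-\kappa(Z+\Pi)+C_1\kappa N.
\]
\end{lemma}

\begin{proof}
We treat the four terms in turn.

\emph{The term $Q$.} Each affine form $\ell(p)$ that is squared in $Q$ vanishes at $s$. Its derivative along $\xi_0$ is thus $-\ell$, and $\cL\ell^2=-2\ell^2$. Each residual $\ell(u)$ is linear and vanishes on $\xi_1,\xi_2,\xi_3$, so $\cL\|\ell\|^2=-(1+\gamma)\|\ell\|^2$. Hence $\cL Q\le-Q$.

\emph{The terms $U$ and $B$.} For a single atom,
\[
\cL\frac{\|u\|^2}{p}=-\gamma\frac{\|u\|^2}{p}-s\frac{\|u\|^2}{p^2}+\frac{3s}{p},\qquad
\cL(p-\ln p)=1+s-p-\frac sp.
\]
So $\cL U\le-\gamma U+3\kappa Z$ and $\cL B\le-K\kappa(Z+\Pi)+O(\kappa N)$.

\emph{The term $T$.} Fix $x$ and $\sigma$, and let $a^*$ be the selected atom at $x$. Abbreviate $p=p_{x,\sigma}$, $u=u_{x,\sigma}$ and $y=\|u\|^2/(\kappa^4p)$, so that $h=p^\gamma(1+y)^{-1/4}$. Along the direction $(-p,-\frac{1+\gamma}2u)$ the derivative of $y$ is $-\gamma y$. The derivative of $h$ is therefore
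\[
h\Big(-\gamma+\frac{\gamma y}{4(1+y)}\Big)\le-\frac{3\gamma}4h.
\]
If $\sigma_{a^*}=0$, this is all of $\cL h$. Otherwise we must add $\partial_ph+\frac12\Delta_uh$, where $\Delta_u$ is the Laplacian of $\R^3$. We compute
\begin{align}
\partial_ph&=\frac hp\Big(\gamma+\frac{y}{4(1+y)}\Big)\le\frac h{2p},\label{eq:dp}\\
\Delta_uh&=\frac{h}{\kappa^4p(1+y)}\Big(-\frac32+\frac{5y}{4(1+y)}\Big)\le-\frac{h}{4\kappa^4p(1+y)}.\notag
\end{align}
Consequently
\[
\partial_ph+\tfrac12\Delta_uh\le\frac h{2p}\Big(1-\frac1{4\kappa^4(1+y)}\Big).
\]
The right side is positive only if $1+y>1/(4\kappa^4)$, and then $h\le\sqrt2\,\kappa p^\gamma$. So it is always at most $\kappa p^{\gamma-1}$. As $p\ge p_{x,a^*}$, this is at most $\kappa(1+1/p_{x,a^*})$. Summing over $x$ and $\sigma$ gives
\[
\cL T\le-\tfrac{3\gamma}4T+3^q\kappa Z+O(\kappa N).
\]
Adding the four bounds and using $K=3^q+4$ proves the lemma.
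\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Only part 2 remains. At a second-order stationary point, Lemma~\ref{lem:key} gives
\[
E\le2C_1\kappa N/\gamma,\qquad \Pi\le C_1N.
\]
By \eqref{eq:small}, $E\le1/16$. To bound $B$ we need a lower bound on each mass $p=p_{x,a}$. The equation $p\,\partial F/\partial p=0$ reads
\[
K\kappa W_x(1-p)=p\frac{\partial Q}{\partial p}+p\frac{\partial U}{\partial p}+p\frac{\partial T}{\partial p}.
\]
The middle term is nonpositive. By \eqref{eq:dp}, the last is at most $W_x\sum_{\sigma:\sigma_a\ne0}p\,p_{x,\sigma}^{\gamma-1}\le KW_xp^\gamma$. The coefficients of the squares in $Q$ that involve $p$ sum to at most $(r+1)N\delta^{-2}\le\delta^{-4}$. Since $Q\le1$, the Cauchy--Schwarz inequality gives $|\partial Q/\partial p|\le2\delta^{-2}$. Dividing by $KW_x\ge2$, we get
\[
\kappa(1-p)\le p^\gamma+\delta^{-2}p.
\]
Hence $p\ge1/2$, or $p^\gamma\ge\kappa/4$, or $p\ge\kappa\delta^2/4$. In each case $\ln(1/p)\le O(\ln(1/\kappa)/\gamma)$. It follows that
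\[
B\le K\kappa\Pi+O\big(\kappa N\ln(1/\kappa)/\gamma\big),
\]
which is at most $1/16$ by \eqref{eq:small}. Thus $F=E+B\le1/8$.
\end{proof}

For 2-SAT, a solution can be read directly from any point of low value. The proof is in the Appendix.

\begin{proposition}[Randomized rounding]\label{prop:round}
Let $\Gamma$ consist of all disjunctions of one or two literals, and suppose that $E\le1/4$ at $(p,u)$. Choose $g$ uniformly from the unit sphere of $\R^3$. Give each variable $v$ a value $a$ maximizing $\kappa^{-4}p_{v,a}+\langle g,u_{v,a}\rangle$. The resulting assignment satisfies $f$ with probability $1-O(\kappa N)$.
\end{proposition}

\section{Why Bounded Width, and Why Second Order?}
One might hope that a better penalty, or more dimensions, would reach \texttt{XOR} constraints. We show that they cannot. The method is to copy a minimum for an unsatisfiable formula into the landscape of a satisfiable one. Related covering constructions appear in \cite{cfi,bd}, and colour refinement is used as an obstruction to gradient descent in \cite{karalias}. Here we also need to control the Hessian.

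\begin{definition}[Lift]
Let $p$ be a fractional solution of $f$. The \emph{lift} $f^p$ has a variable $(v,b)$ whenever $p_{v,b}>0$. Whenever $p_{c,a}>0$, it has a clause $(c,a)$ of weight $w_cp_{c,a}$, which applies $R_c$ to the variables $(v,\pi_{cv}(a))$ for $v\in c$. The lift $\tilde z$ of a point $z$ keeps the global state and gives each node $(x,a)$ the state $z_x$.
\end{definition}

We scale the weights of $f$ beforehand so that those of $f^p$ are at least $1$. The two formulas have the same size. The lift is always satisfiable, by the assignment $(v,b)\mapsto b$.

\begin{lemma}\label{lem:lift}
For every relaxation, $F_{f^p}(\tilde z)=F_f(z)$. If $z$ is first-order stationary, so is $\tilde z$. If $z$ is second-order stationary and $p_{x,a}=\|\lambda_{x,a}\|^2$ for a vector solution $\lambda$, then $\tilde z$ is second-order stationary.
\end{lemma}

\begin{proof}
The values agree because $p_c(D_c)=1$. Use the same coordinates at all copies of a node. As $p$ has zero residuals, the gradient of $F_{f^p}$ at the node $(x,a)$ is $p_{x,a}$ times the gradient of $F_f$ at $x$. The gradients in the global state are equal. This proves the first-order claim.

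Let $d$ be a direction at $\tilde z$ in the free coordinates, with components $d_0$ and $d_{x,a}$. Write $d[c,a]$ for the components that enter the penalty of the clause $(c,a)$. Sums below run over atoms of positive mass. For each vector $e$ of an orthonormal basis of the space containing $\lambda$, define a direction $d^e$ at $z$ by
\[
d^e_0=\langle\lambda_0,e\rangle d_0,\qquad d^e_x=\sum_a\langle\lambda_{x,a},e\rangle d_{x,a}.
\]
Since $\lambda$ has zero residuals and $\lambda_c(D_c)=\lambda_0$, the components of $d^e$ that enter the penalty of $c$ are $\sum_a\langle\lambda_{c,a},e\rangle\,d[c,a]$. Let $H_c$ be the Hessian of that penalty at $z$. Then
\begin{align*}
0\le\sum_e\nabla^2F_f(z)[d^e,d^e]
&=\sum_cw_c\sum_{a,a'}\langle\lambda_{c,a},\lambda_{c,a'}\rangle\,H_c\big[d[c,a],d[c,a']\big]\\
&=\sum_c\sum_aw_cp_{c,a}\,H_c\big[d[c,a],d[c,a]\big]=\nabla^2F_{f^p}(\tilde z)[d,d].\qedhere
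\end{align*}
\end{proof}

\begin{eg}
Over $D=\{\pm1\}$, let $f$ consist of the \texttt{XOR} clauses $v_1v_2v_3=1$ and $v_1v_2v_3=-1$, each of weight $4$. For orthonormal $\lambda_0,e_1,e_2,e_3$, the vectors
\[
\lambda_{v_i,b}=\tfrac12(\lambda_0+be_i),\qquad \lambda_{c,a}=\tfrac14(\lambda_0+a_1e_1+a_2e_2+a_3e_3)
\]
form a vector solution. The lift is a satisfiable formula with six variables and eight clauses of weight $1$. In every relaxation for which $F_f$ attains its minimum, the lift has a second-order stationary point whose value is the minimum for the contradictory formula $f$.
\end{eg}

The lifted point may be a degenerate saddle and not a local minimum. This cannot be improved in general, because local minima alone are easy to remove.

\begin{proposition}\label{prop:locmin}
Every language has a relaxation with polynomial penalties, $\cM=\R^2$, no clause states and a closed curve as $\cM_0$, with the following properties. For every formula $f$, the objective $F_f$ attains its minimum. If $f$ is unsatisfiable, then $F_f>0$ everywhere. If $f$ is satisfiable, then every local minimum has value $0$.
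\end{proposition}

The proof is in the Appendix. It yields no efficient algorithm: finding a local minimum can be NP-hard \cite{az}, and landscapes without bad minima can hide hard problems behind degenerate saddles \cite{furman}. Together with Lemma~\ref{lem:lift}, it confirms the concern about degenerate saddles raised in \cite{fouriersat}. Outside bounded width, any relaxation whose local minima decide all formulas of a sufficiently large size must have such saddles.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the positive claim in part 1, give each atom a number $p_{x,a}\ge0$ and let the objective be the part of $Q$ that depends on $p$. It is convex and has compact sublevel sets, so its first-order stationary points are its minima. The minimum is $0$ exactly when a fractional solution exists. Take $\theta=0$. The positive claims in parts 2 and 3 are Theorem~\ref{thm:red} and Proposition~\ref{prop:locmin}. All three relaxations have constant dimension.

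For the negative claims, take an unsatisfiable $f$ with a fractional solution $p$ in part 1. In part 2, take $p$ to come from a vector solution, using Fact~\ref{fact:tz}. Let $N$ bound the common size of $f$ and $f^p$, and suppose that a relaxation and a threshold $\theta$ satisfy Definition~\ref{def:decide}. A minimizer $z$ of $F_f$ is second-order stationary, so $F_f(z)>\theta$. By Lemma~\ref{lem:lift}, $\tilde z$ is a stationary point of the required order for the satisfiable formula $f^p$, and its value exceeds $\theta$. This is a contradiction.
\end{proof}

\section{A Descent-Based Algorithm for Deciding Satisfiability}
We return to a language of bounded width and the objective $F$ of Section~\ref{sec:red}. For a satisfiable formula, every critical point of value above $1/8$ has a direction of negative curvature. Standard results on avoiding such points give the following.

\begin{proposition}\label{prop:gd}
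Use the coordinates $(\ln p,u)$ and fix a bounded set of starting points. For every sufficiently small step size and almost every start in that set, gradient descent on $F$ converges. The value at the limit is at most $1/8$ if $f$ is satisfiable, and above $1/4$ otherwise.
\end{proposition}

This gives no useful running time, since $Q$ contains the exponentially large coefficient $\delta^{-2}$. However, $Q$ is quadratic, so a second-order model represents it exactly. The remaining terms vary slowly in the following norm at $z=(p,u)$:
\[
\|(\dot p,\dot u)\|_z^2=\sum_{x,a}\Big(\frac{\dot p_{x,a}^2}{p_{x,a}^2}+\frac{\|\dot u_{x,a}\|^2}{p_{x,a}}\Big).
\]
Algorithm~\ref{alg} repeatedly minimizes the model $m_z(d)=\nabla F(z)\cdot d+\frac12\nabla^2F(z)[d,d]$ over a small ball in this norm. This is the classical problem of minimizing a quadratic over an ellipsoid, used in the same way in affine scaling methods \cite{ye}. We count iterations and assume exact arithmetic.

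\begin{algorithm}[h]
\caption{Trust-region descent on $F$}\label{alg}
\KwIn{A formula $f$ of size at most $N$.}
\KwOut{\texttt{SAT} or \texttt{UNSAT}.}
$z\gets$ the point with all masses $\delta$ and all positions $0$\;
\While{$E(z)>1/4$}{
 $d\gets$ a minimizer of $m_z$ subject to $\|d\|_z\le\kappa^{11}$\;
 \If{$F(z+d)>F(z)-\kappa^{25}$}{\Return \texttt{UNSAT}\;}
 $z\gets z+d$\;
}
\Return \texttt{SAT}\;
\end{algorithm}

\begin{theorem}[Convergence speed]\label{thm:alg}
For every language of bounded width, Algorithm~\ref{alg} answers correctly after $O(N\kappa^{-25})$ iterations, a number polynomial in $N$.
\end{theorem}

The proof is in the Appendix. We have not optimized the exponent and make no claim of practical speed. To obtain an assignment, fix the variables one at a time and rerun the algorithm. This is permitted because adding all singleton relations to a core preserves bounded width \cite[Theorem 3.3]{bk16}.

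\section{Conclusion and Future Directions}
For finite languages, the values of a clause-wise objective at its second-order stationary points can decide satisfiability exactly when the language has bounded width. In that case one mass and one three-dimensional vector per atom are enough, and descent becomes a complete solver. In particular, no change of penalties gives this guarantee for hybrid formulas with \texttt{XOR} clauses of length three.

Three questions remain open.
\begin{itemize}
\item \textbf{Penalties independent of the size.} Our parameters depend on $N$. Does every language of bounded width have a single relaxation that works for all sizes?
\item \textbf{Random starts.} Lemma~\ref{lem:lift} produces bad stationary points but does not measure their basins. Without bounded width, must gradient descent on every analytic relaxation fail with positive probability on some formula?
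\item \textbf{Practical objectives.} We have run no experiments. Milder parameters, or the repulsion term alone, might help existing solvers on formulas with a large Horn or 2-\texttt{CNF} part.
\end{itemize}

\section*{Appendix}

\subsection*{Derivation of Fact~\ref{fact:bk}}
We use three results from \cite{bk16}.
\begin{enumerate}
\item[(a)] A language containing all singletons has bounded width if and only if it has idempotent weak near-unanimity polymorphisms $f_1,f_2$ of arities $3$ and $4$ with $f_1(a,a,b)=f_2(a,a,a,b)$ (Theorem 3.7). Adding the singletons to a core does not affect bounded width (Theorem 3.3).
\item[(b)] Closing all relations of a weak Prague instance under a clone gives a weak Prague instance (Section 5).
\item[(c)] A weak Prague instance with nonempty relations from a language of bounded width has a solution (Theorem 5.5).
\end{enumerate}
A weak Prague instance is a 1-minimal binary instance whose digraph of subsets satisfies the two conditions of Definition~\ref{def:prague}; see the paragraph after Definition 5.3 there.

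Given a Prague system, embed each $D_x$ in $D^r$ by repeating the last entry of a tuple. Take the nodes as variables. For $v\in c$, constrain $(c,v)$ by the graph of $\pi_{cv}$ on $P_c$, and $(v,c)$ by its converse. This is a weak Prague instance. Close its relations under the idempotent polymorphisms of $\Gamma$, acting coordinatewise. By (a), the new relations belong to a language of bounded width. By (b) and (c), the new instance has a solution. The closed relation on $(c,v)$ lies inside the graph of $\pi_{cv}$ on $R_c$, so this solution satisfies $f$. \qed

\subsection*{Proof of Proposition~\ref{prop:round}}
Give every atom the score $y_{x,a}=\kappa^{-4}p_{x,a}+\langle g,u_{x,a}\rangle$. By \eqref{eq:basic},
\[
y_{x,a}\ge\kappa^{-4}p_{x,a}-\sqrt{p_{x,a}/\kappa}\ge-\kappa^3/4,
\]
and the residuals of $y$ are at most $(\kappa^{-4}+1)\delta\le\kappa^3$ in absolute value. The \emph{margin} of a literal is the score of the value that makes it true minus the score of the other value.

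For a clause with two literals, the two margins sum to twice the score of the atom making both true, up to an error of $4\kappa^3$. For a unit clause, the margin is the score of its only atom, up to $2\kappa^3$. So the margins in any clause sum to at least $-5\kappa^3$. If every margin exceeds $5\kappa^3$ in absolute value, then each clause has a literal of positive margin and is satisfied.

By \eqref{eq:basic} and \eqref{eq:apart}, the two positions of a variable differ by a vector $\omega$ with $\|\omega\|\ge\kappa^2/\sqrt2$. In $\R^3$, the number $\langle g,\omega\rangle$ is uniform on $[-\|\omega\|,\|\omega\|]$. A given margin therefore lies in $[-5\kappa^3,5\kappa^3]$ with probability $O(\kappa)$. A union bound over the variables finishes the proof. \qed

\subsection*{Proof of Proposition~\ref{prop:locmin}}
Identify $D$ with a subset of $\R$. Put $\psi_R(t,y)=\prod_{a\in R}\|y-ta\|^2$ if $R$ is nonempty, and $\psi_R(t,y)=t^2+\|y\|^2$ otherwise. These polynomials are nonnegative and homogeneous of positive degree. Let $k$ be an even number larger than all their degrees. The global state is a point of the curve $t_1^k+t_2^k=1$, and each variable carries two reals $y^1_v,y^2_v$. Define
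\[
\Psi(t,y)=\sum_cw_c\,\psi_{R_c}\big(t,(y_v)_{v\in c}\big),\qquad F_f=\Psi(t_1,y^1)+\Psi(t_2,y^2).
\]
Sublevel sets are compact. If $F_f=0$, then $y^j/t_j$ is a solution for any $j$ with $t_j\ne0$.

Now let $f$ have a solution $a^*$, and consider a point with $F_f>0$. We show that it is not a local minimum.

Suppose first that $t_1t_2\ne0$. Vary $\mu=t_1^k$ in $(0,1)$, keeping the signs of $t_1,t_2$ and the ratios $y^j/t_j$ fixed. By homogeneity, $F_f$ becomes a nonzero, nonnegative combination of the functions $\mu^{i/k}$ and $(1-\mu)^{i/k}$ with $0<i<k$. It is strictly concave in $\mu$, so it has no local minimum on $(0,1)$.

Otherwise, by symmetry, $t_2=0$. If $y^2\ne0$, then $\Psi(0,y^2)>0$, and shrinking $y^2$ lowers $F_f$. If $y^2=0$, replace $(t_2,y^2)$ by $(\varepsilon,\varepsilon a^*)$ and multiply $(t_1,y^1)$ by $(1-\varepsilon^k)^{1/k}$. For every small $\varepsilon>0$, the second summand stays zero and the first strictly decreases. \qed

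\subsection*{Proof of Proposition~\ref{prop:gd}}
In these coordinates $F$ is analytic on a Euclidean space and has compact sublevel sets. Let $\Omega=\{F<C\}$ contain the starting points. Take the step size $\eta$ so small that $\eta\|\nabla F\|\le1$ and $\eta\|\nabla^2F\|<1$ within distance $1$ of $\Omega$. On $\Omega$, the map $z\mapsto z-\eta\nabla F(z)$ then lowers $F$ by at least $\eta\|\nabla F(z)\|^2/2$. It is thus a local diffeomorphism from $\Omega$ into itself. By \cite{ama}, each orbit converges to a critical point.

We now argue as in \cite{lee}. At a critical point with a negative Hessian eigenvalue, the derivative of the map has an eigenvalue above $1$. By the center-stable manifold theorem, the point has a neighbourhood such that the orbits staying in it start in a null set. Countably many of these neighbourhoods cover all such critical points, and preimages of null sets under local diffeomorphisms are null. Hence almost every orbit converges to a second-order stationary point. Theorem~\ref{thm:red} gives the claim. \qed

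\subsection*{Proof of Theorem~\ref{thm:alg}}
At the starting point each residual of $p$ is at most $q\delta$ in absolute value, so $Q=O(N)$. Also $U=0$, $T=O(N)$, and $B=O(\kappa N/\gamma)=O(1)$. Hence $F\le C_0N$ at all iterates, for a constant $C_0$ depending only on $\Gamma$. Since $p-\ln p\ge p/2$, at such points
\begin{equation}\label{eq:level}
\Pi=O(N/\kappa),\qquad\sum_xW_x\sum_a\|u_{x,a}\|^2/p_{x,a}=O(N/\kappa).
\end{equation}

\begin{lemma}[Smoothness]\label{lem:smooth}
Let $G=U+T+B$. If $F(z)\le C_0N$ and $\|d\|_z\le1$, then the second and third derivatives of $t\mapsto G(z+td)$ are at most $\kappa^{-8}$ in absolute value for $|t|\le1/2$.
\end{lemma}

\begin{proof}
Along this line, the state $(p,u)$ of an atom becomes $\big(p(1+t\alpha),\,u+t\sqrt p\,\beta\big)$ with $|\alpha|\le1$ and $\|\beta\|\le1$. By the Cauchy--Schwarz inequality, the same holds for each pair $(p_{x,\sigma},u_{x,\sigma})$.

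The second and third derivatives of a term $p-\ln p$ are $O(1)$. A term of $U$ becomes $\|u/\sqrt p+t\beta\|^2/(1+t\alpha)$, and these derivatives are $O(1+\|u\|^2/p)$. A term of $T$ becomes
\[
p^\gamma(1+t\alpha)^{\gamma+1/4}\Big(1+t\alpha+\big\|\kappa^{-2}u/\sqrt p+t\kappa^{-2}\beta\big\|^2\Big)^{-1/4}.
\]
The function $(\mu,\omega)\mapsto(\mu+\|\omega\|^2)^{-1/4}$ has bounded derivatives of orders $0$ to $3$ on $\mu\ge1/2$. So the derivatives of this term up to order three are $O(p^\gamma\kappa^{-6})=O((1+p)\kappa^{-6})$. By \eqref{eq:level}, the weighted sum of all these bounds is $O(N\kappa^{-7})$. This is at most $\kappa^{-8}$ for small $\kappa_0$.
\end{proof}

A step of norm less than $1$ keeps all masses positive. Each accepted step lowers $F\ge0$ by at least $\kappa^{25}$, which gives the iteration bound. The answer \texttt{SAT} is correct by Lemma~\ref{lem:sound}. It remains to show that the step is accepted whenever $f$ is satisfiable and $E(z)>1/4$.

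Fix a solution, and put $\rho=\kappa^{11}$ and $Y=Z+1/\kappa$. By \eqref{eq:small}, $\gamma/8\ge(C_1+1)\kappa N$. Lemma~\ref{lem:key} then gives
\[
\cL F\le-\kappa(1+Z)\le-\kappa^2Y.
\]
For $i=1,2,3$ we have $\|\xi_i\|_z^2\le Z\le Y$. By \eqref{eq:level},
\[
\|\xi_0\|_z\le Z+\sqrt J+O\big(\sqrt{N/\kappa}\big)\le Y.
\]
Let $t=\rho^2/(4Y)$, and consider the six directions $t\xi_0\pm\sqrt{3t}\,\xi_i$. Each has norm at most $\rho^2/4+\sqrt3\rho/2\le\rho$. The average of $m_z$ over them is
\[
t\,\cL F+\frac{t^2}2\nabla^2F[\xi_0,\xi_0].
\]
Along $\xi_0$, each form $\ell$ that is squared in $Q$ has derivative $-\ell$ or $-\frac{1+\gamma}2\ell$. Hence $\nabla^2Q[\xi_0,\xi_0]\le2Q\le2C_0N$. Lemma~\ref{lem:smooth} gives $\nabla^2G[\xi_0,\xi_0]\le\kappa^{-8}Y^2$. The direction $d$ chosen by the algorithm does at least as well as the average, so
\[
m_z(d)\le-\kappa^2\rho^2/4+\kappa^{-8}\rho^4.
\]
Since $Q$ is quadratic, only $G$ contributes to the Taylor remainder. By Lemma~\ref{lem:smooth},
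\[
F(z+d)-F(z)\le m_z(d)+\kappa^{-8}\rho^3\le-\kappa^{24}/4+\kappa^{36}+\kappa^{25}\le-\kappa^{25}.
\]
The step is therefore accepted. \qed

\end{document}
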